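# A Covariate Order Reduction of Nonparametric Cox Regression to Exponential Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A transformation of censored data from the nonparametric Cox model into censored exponential regression data is presented. No smoothness of the baseline hazard is needed. We assume a relative risk bounded above and below, a finite follow-up period that is completed with probability bounded below, and a censoring hazard at most a constant multiple of the baseline hazard. An arbitrarily small fixed fraction of the data is set aside, and the rest is transformed. The result is compared with a true exponential sample having the same covariate effect and slightly moved censoring times. For one covariate, the relative entropy between the two whole samples stays bounded as the sample size grows if the covariate effect has bounded variation. The same is true if the covariate effect and the censoring distribution are Hölder continuous of order 1/4 in the covariate. For $d$ covariates with density bounded above and below, any Hölder order above $d/4$ suffices, and below $d/4$ no transformation can succeed. Error bounds in probability and local limit laws for arbitrary exponential regression methods therefore carry over to the Cox model, provided they are uniform under small displacements of the censoring times.

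**Keywords and phrases:** Hazard regression, covariate order method, Cox-Snell residuals, contiguity, relative entropy, comparison of experiments

## 1 Introduction

Suppose that a unit with covariate $x$ has cumulative hazard $\lambda(x)A(t)$, where neither factor is known. This is the nonparametric form of the model of Cox (1972). If $A$ were known, measuring time by $A$ would leave an exponential regression problem with hazard rate $\lambda(x)$, which is much easier to analyse.

Kvaløy and Lindqvist (2004) made this observation the main motivation for their covariate order method. They proved consistency for exponential data with one covariate, and applied the method to Cox data after an estimated change of time; see also Kvaløy (2002) and Kvaløy and Lindqvist (2003). This leaves a basic question open. Can Cox data really be transformed so that they may be treated as an exponential sample, whatever method is applied afterwards?

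The usual candidates, the residuals of Cox and Snell (1968), do not have this property. Their joint distribution can be far from that of an exponential sample (Crowley and Storer, 1983; Baltazar-Aban and Peña, 1995). In the empty model without censoring, their ordered values are not even random. Theory for the nonparametric Cox model has instead been developed for one estimator at a time and for smooth covariate effects, as in Fan, Gijbels and King (1997) and Chen, Guo, Sun and Wang (2010). Results that cover all methods at once exist for density estimation and for generalized linear models of smoothness above 1/2 (Nussbaum, 1996; Grama and Nussbaum, 1998). They do not cover an unknown baseline hazard or censoring.

The purpose of this paper is to give such a result for the Cox model and to find its limits. Our comparison goes in one direction, and it gives bounded relative entropy, which is weaker than Le Cam equivalence. In return it holds down to smoothness 1/4 for one covariate. The transformation keeps each subject's covariate and censoring indicator, and it keeps the order of the failures. Section 2.1 describes it and bounds its error for an arbitrary covariate distribution. Sections 2.2 and 2.3 give the pilot estimates, which compare neighbouring subjects and need no consistent estimate of $\lambda$. Section 2.4 gives lower bounds for all transformations. Applications are in Section 3 and proofs in Section 4.

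Several ingredients have earlier sources. Replacing ranks by a sorted artificial sample is due to Bell and Doksum (1965). Horowitz and Lee (2004) estimate a baseline hazard from pairs of spells that share a fixed effect. Correcting an estimate by means of two independent undersmoothed fits follows Newey and Robins (2018). The threshold $d/4$, and lower bounds from random signs, are familiar from quadratic functionals and variance estimation (Birgé and Massart, 1995; Cai, Levine and Wang, 2009).

## 2 The transformation to exponentiality

We observe independent copies of the record $(T,\delta,X)$, where $T=\min(Z,C)$ and $\delta=I(Z\le C)$. The covariate takes values in $\mathcal X$ and has distribution $P_X$. Given $X=x$, the lifetime $Z$ and the censoring time $C\in[0,\tau]$ are independent, and

$$P(Z>t\mid x)=\exp\{-\lambda(x)A(t)\},\qquad 0\le t\le\tau .$$

Here $A$ is continuous and strictly increasing with $A(0)=0$. The scale is fixed by $A(\tau)=1$. Put $G(t|x)=P(C\ge t\mid x)$. Throughout we assume, for a known constant $M\ge10$ and all $x\in\mathcal X$ and $t,u\in[0,\tau]$, that

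$$M^{-1}\le\lambda(x)\le M,\qquad G(\tau|x)\ge M^{-1},\qquad |G(t|x)-G(u|x)|\le M|A(t)-A(u)|. \tag{1}$$

Define

$$y(t,x)=P(T\ge t\mid x),\qquad w(t)=E\{\lambda(X)y(t,X)\}.$$

With $y_0=e^{-M}/M$ we have $y\ge y_0$ and $y_0/M\le w\le M$.

A *clock* is a nondecreasing right-continuous function $H:[0,\tau]\to[0,1]$ with $H(\tau)=1$. We write $H^{-1}(s)=\inf\{t:H(t)\ge s\}$. Let $Q_H$ be the law of

$$\big(\min\{Z',H(C)\},\ I\{Z'\le H(C)\},\ X\big),$$

where, given $X$, the variable $Z'$ is exponential with rate $\lambda(X)$ and independent of $C$. Thus $Q_H$ is an exact censored exponential regression model with the true $\lambda$ and the true $P_X$. The clock affects only its censoring distribution, and $Q_A$ is what one would observe if $A$ were known.

The supremum norm is denoted by $\|\cdot\|$, and relative entropy by $\mathrm{KL}$. The signs $\lesssim$ and $O(\cdot)$ hide constants that depend only on $M$, and on $d$ and $\beta$ where these occur.

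### 2.1 Method description and main theoretical results

The method takes as input a clock $H$ and a function $\hat w$ with values in $[y_0/M,M]$. These are estimates of $A$ and $w$. A sample of $m$ records, of which $r$ are failures, is transformed as follows.

1. Replace each censored time $T_i$ by $H(T_i)$.
2. Draw $r$ independent values from the density $\hat\varphi(s)\propto\hat w(H^{-1}(s))$ on $(0,1)$. Give the $j$th smallest value to the subject who failed $j$th.

Denote the new records by $O_1^*,\dots,O_m^*$ and their joint law by $P^*$.

The second step is the essential one. A change of time makes the hazard constant only if its derivative is correct, and the derivative of $A$ cannot be estimated at the parametric rate. In step 2 the spacings of the failure times are discarded and drawn again. This requires only $w$, which is an ordinary expectation.

For a measurable $W\subset\mathcal X$, let a subscript $W$ indicate that every record with covariate outside $W$ is replaced by a blank symbol. The choice $W=\mathcal X$ gives the whole sample.

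**Theorem 2.1** *Assume (1). Let $H$ and $\hat w$ be fixed, and put $\Delta=\|H-A\|+\|\hat w-w\|$.*

*(i) For every $W$,*

$$\mathrm{KL}\big(P^*_W,(Q_H^m)_W\big)\lesssim P_X(W)\,(1+m\Delta^2).$$

*(ii) The transformed sample can be coupled with a sample $O_1,\dots,O_m$ of law $Q_H^m$ so that the following holds. Let $n(W)$ count the $i$ for which $O_i^*\ne O_i$ and at least one of the two covariates lies in $W$. For any sets $W_1,\dots,W_\nu$ of $P_X$-probability at most $p_0$,*

$$E\max_{l\le\nu}n(W_l)\lesssim p_0(\sqrt m+m\Delta)+\log\nu .$$

Suppose that $\Delta$ is of order $m^{-1/2}$. Then the relative entropy of the whole sample is bounded. Moreover, the transformed sample is an exact exponential sample in which about $\sqrt m$ records, evenly spread over $\mathcal X$, have been overwritten.

The estimates $H$ and $\hat w$ will be computed from two further independent samples of size $n$, called the pilot samples. Let $\mathcal X$ carry a measurable linear order $\preceq$. Taking suprema over all $x_1\preceq\dots\preceq x_n$, define the quadratic variations

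$$V_\lambda=\sup\sum_{i<n}\{\lambda(x_{i+1})-\lambda(x_i)\}^2,\qquad V_G=\sup\sum_{i<n}\|G(\cdot|x_{i+1})-G(\cdot|x_i)\|^2 .$$

**Theorem 2.2** *Assume (1), with $P_X$ arbitrary. The covariate order estimates of Section 2.2 satisfy*

$$E\Delta^2\lesssim\Omega_n/n,\qquad\text{where}\quad\Omega_n=1+V_\lambda(V_\lambda+V_G)/n .$$

*Hence, with $P^*$ the law of the transformed sample given the pilot samples,*

$$E\,\mathrm{KL}\big(P^*_W,(Q_H^m)_W\big)\lesssim P_X(W)\,(1+m\Omega_n/n). \tag{2}$$

If $\Omega_n$ is bounded and $n$ is any fixed fraction of $m$, then the right side of (2) is bounded. Since $V_G\le n$, this holds whenever $\lambda$ has bounded variation, however irregularly the censoring depends on $x$. It also holds whenever $V_\lambda$ and $V_G$ are $O(\sqrt n)$.

### 2.2 Details of the pilot estimates

We use a form that also serves for several covariates. Let $K=\lceil\log^2n\rceil$. A *neighbour scheme* is chosen from the covariates of a pilot sample alone. To each subject $i$ and each $k=\pm1,\dots,\pm K$ it assigns a set $J_{ik}$ of subjects and a linear form

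$$L_{ik}u=\sum_{j\in J_{ik}}\ell_{ikj}u_j .$$

We require the following, for a constant $b$.

- For each $i$, the set $\{i\}$ and the sets $J_{ik}$ are pairwise disjoint.
- $|J_{ik}|\le b$ and $\sum_j|\ell_{ikj}|\le b$.
- For each $k$, every subject belongs to $J_{ik}$ for at most $b$ values of $i$.

In the *covariate order scheme* the subjects are numbered so that $X_1\preceq\dots\preceq X_n$, and $L_{ik}u=u_{i+k}$ with indices modulo $n$. Then $b=1$. We put $\kappa=1$ for this scheme and $\kappa=y_0/(2b^2)$ otherwise. Since $\Delta\le1+M$ always, small values of $n$ can be ignored.

Write $N_j(t)=\delta_jI(T_j\le t)$ and $Y_j(t)=I(T_j\ge t)$. In the first pilot sample put $a_{ii}=1$, $a_{ij}=-\ell_{i1j}$ for $j\in J_{i1}$, and $a_{ij}=0$ otherwise. For a clock $B$ define

$$\Psi_n(B)(t)=-\frac1n\sum_i\sum_{j\ne l}a_{ij}a_{il}\big\{N_j(t)B(T_l)-\delta_lB(T_j\wedge t)\big\}. \tag{3}$$

If subjects $j$ and $l$ have the same covariate, the expression in braces has mean zero at $B=A$, whatever $\lambda$ and $G$ may be. Let $H$ minimize $\|\Psi_n(B)\|$ over the step clocks that jump only in $\mathcal T=\{T_1,\dots,T_n,\tau\}$. This is a linear program.

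In the second pilot sample put

$$\hat\lambda_i=\sum_{k=1}^K\kappa L_{ik}\delta\prod_{l=1}^{k-1}\{1-\kappa L_{il}H(T)\},\qquad
\hat\rho_i(t)=\sum_{k=1}^K\kappa L_{i,-k}Y(t)\prod_{l=1}^{k-1}\{1-\kappa L_{i,-l}H(T)\}.$$

For the covariate order scheme, $\hat\lambda_i$ counts the failures that follow subject $i$, discounted by the exposure accumulated on the way. It is a version of the covariate order estimator with a window of about one observation, so it is nearly unbiased but not consistent. Finally, let

$$\tilde w(t)=\frac1n\sum_i\Big[\hat\lambda_iY_i(t)+\hat\rho_i(t)\{\delta_i-\hat\lambda_iH(T_i)\}\Big], \tag{4}$$

and let $\hat w$ be $\tilde w$ truncated to $[y_0/M,M]$.

### 2.3 Several covariates

Let $\mathcal X=[0,1]^d$. The Hölder norm of order $\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder constants of order $\beta+1-\lceil\beta\rceil$ of the highest ones.

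**Theorem 2.3** *Assume (1), and let $\lambda$ and all the functions $G(t|\cdot)$ have Hölder norm of order $\beta$ at most $M$. Then $E\Delta^2\lesssim\Omega_n/n$ and (2) hold in the following cases.*

*(a) If $\beta\le1$ and $P_X$ is arbitrary, they hold with $\Omega_n=1+n^{1-4\beta/d}$. Here the covariate order scheme is used along a Hilbert curve.*

*(b) If $\beta>0$ and $P_X$ has a density between $1/M$ and $M$, they hold with $\Omega_n=1+n(n^{-1}\log^3n)^{4\beta/d}$. Here the interpolation scheme of Section 4.3, which depends on $\beta$, is used.*

Thus $\Omega_n$ is bounded for $\beta\ge d/4$ in case (a), and for $\beta>d/4$ in case (b).

### 2.4 Limits to any transformation

By a *reduction* we mean any rule, possibly randomized, that turns $N$ observed records into a clock and $m$ new records. It may alter the covariates and the censoring indicators.

**Theorem 2.4** *In each of the following settings, and for every reduction, there are a model satisfying (1) and an event $\mathcal E$ such that the new records fall in $\mathcal E$ with probability at least $1/3$, although $Q_H^m(\mathcal E)\le e^{-L}$.*

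*(a) Let $0<v_1\le n$ and $0\le v_2\le n$, and let $N$ be arbitrary. The model has $X$ uniform on $[0,1]$, $V_\lambda\le v_1$ and $V_G\le v_2$. The bound holds for all clocks with $\|H-A\|\le1/8$, with*

$$L=c\,m\,v_1(v_1+v_2)/n^2$$

*for an absolute constant $c>0$.*

*(b) Let $\beta<d/4$. There are $c,\epsilon>0$ such that the statement holds for all large $m$ and all $N\le m^{1+\epsilon}$, with $L=cm^{\epsilon}$ and for all clocks $H$. The model has $X$ uniform on $[0,1]^d$, $C\equiv\tau$, and $\lambda$ of Hölder norm of order $\beta$ at most $M$.*

We shall use the standard inequality

$$P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\mathrm{KL}(P,Q)+\log2. \tag{5}$$

In case (b) it shows that the expected relative entropy of any reduction is at least $L/3-\log2$. So the threshold $d/4$ is sharp.

In case (a) it gives the lower bound $L/6-\log2$ for every reduction whose clock is within $1/8$ of $A$ with probability at least $5/6$. Our clock has this property when $\Omega_n/n$ is small. So the term $mV_\lambda(V_\lambda+V_G)/n^2$ in (2) is of the right order.

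## 3 Applications in Cox regression

In this section the assumptions of Theorem 2.2 or Theorem 2.3 are in force, and we put $\Lambda=1+m\Omega_n/n$.

A result for exponential regression can be carried over if it holds uniformly over the models $Q_H$ with $H$ close to $A$. In these models the censoring survival function is $G(H^{-1}(s)|x)$. It has the same lower bound and the same smoothness in $x$ as $G$, but it is a step function of $s$.

### 3.1 Rates and constants

**Corollary 3.1** *Let $\mathcal E$ be an event and $\varepsilon>0$. Suppose that $Q_H^m(\mathcal E)\le q<1$ for all clocks with $\|H-A\|\le\varepsilon$. Then*

$$P\{(O_1^*,\dots,O_m^*)\in\mathcal E\}\lesssim\frac{\Lambda}{\log(1/q)}+\frac{\Omega_n}{n\varepsilon^2}.$$

Let $\Omega_n$ be bounded, let $n$ be a fixed fraction of $m$, and let $\varepsilon\sqrt m\to\infty$. Then every event whose probability tends to zero for the exponential data also has probability tending to zero for the transformed Cox data.

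For example, suppose that an estimator has loss at most $r_m$ with probability tending to one in the exponential models. It then attains the same bound $r_m$, including its constant, from $m+2n$ Cox observations. The estimator and the loss are arbitrary, and the ratio $n/m$ may be as small as we like. The same argument applies to consistent tests and to consistent model selection.

### 3.2 Limit distributions and confidence bands

**Corollary 3.2**

*(a) The expected total variation distance between $P_W^*$ and $(Q_H^m)_W$ is $O(\{P_X(W)\Lambda\}^{1/2})$.*

*(b) Let $\mathcal X=[0,1]^d$, let $P_X$ have a density at most $M$, and let $0<h\le1/2$. For each $x$, let $F_x$ be a function of a record with $|F_x|\le1$, which vanishes unless the covariate is within distance $h$ of $x$. Under the coupling of Theorem 2.1,*

$$E\sup_x\frac1{\sqrt{mh^d}}\Big|\sum_{i=1}^m\{F_x(O_i^*)-F_x(O_i)\}\Big|\lesssim\sqrt{h^d\Lambda}+\frac{\log(1/h)}{\sqrt{mh^d}} .$$

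Here we may take $n=\lceil m/\log m\rceil$, so that only a vanishing fraction of the data is set aside.

By part (a), any statistic computed from a window with $P_X(W)\Lambda\to0$ has the same limit law as for exponential data. This extends below the threshold. Take one covariate with bounded density, any $\beta\in(0,1/4)$, and a window of the usual optimal width $m^{-1/(2\beta+1)}$. Then $\Lambda\lesssim m^{1-4\beta}\log m$, and $P_X(W)\Lambda\to0$ because $(1-4\beta)(1+2\beta)<1$.

In part (b), suppose that $\Omega_n$ is bounded and $h^d=m^{-c}$ with $0<c<1$. The bound is then $o(1/\sqrt{\log m})$. This is below the scale of the extreme value limits for standardized kernel sums on which simultaneous confidence bands are based (Bickel and Rosenblatt, 1973). Such limits are therefore unchanged as well.

## 4 Proofs

All our constructions commute with continuous increasing changes of time. In Sections 4.1–4.3 we may therefore take $\tau=1$ and $A(t)=t$. By (1), the functions $y(\cdot,x)$ and $w$ are then Lipschitz, with constants depending only on $M$.

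### 4.1 Proof of Theorem 2.1

Let $p=\int_0^1w(s)\,ds$ be the probability of a failure. Given $\delta=1$, the time $T$ has density $\varphi=w/p$. Given also $T=s$, the covariate has law

$$\mu_s(dx)=\lambda(x)y(s,x)P_X(dx)/w(s).$$

We have

$$\mu_s(W)\lesssim P_X(W),\qquad |d\mu_s/d\mu_u-1|\lesssim|s-u|. \tag{6}$$

Since $|H^{-1}(s)-s|\le\Delta$, we have $\hat w(H^{-1}(s))=w(s)+O(\Delta)$. Hence $\hat\varphi/\varphi=1+O(\Delta)$.

**An intermediate law.** Let $R$ be the following law for one record. On $\{\delta=0\}$ it agrees with the law of $(H(T),\delta,X)$. On $\{\delta=1\}$ it is $p\,\hat\varphi(s)\,ds\,\mu_s(dx)$.

On the failures,

$$\frac{dR}{dQ_H}(s,1,x)=\frac{\hat\varphi(s)}{\varphi(s)}\,\frac{G(s|x)}{G(H^{-1}(s)|x)} .$$

On the censored records, both laws are images of the law of $(C,X)$ under the map $(c,x)\mapsto(H(c),0,x)$, after weighting by $e^{-\lambda(x)c}$ and $e^{-\lambda(x)H(c)}$ respectively. By (1) it follows that, everywhere,

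$$|dR/dQ_H-1|\lesssim\Delta. \tag{7}$$

**Comparison of $P^*$ and $R^m$.** Let $\mathcal G$ consist of the censoring indicators, the new censored records, the order in which the failing subjects fail, and the ordered new failure times $U_1<\dots<U_r$. It has the same law under $P^*$ as under $R^m$.

Under $R^m$, given $\mathcal G$, the covariates of the successive failures are independent with laws $\mu_{U_j}$.

Under $P^*$, let $S_1<\dots<S_r$ be the original failure times. Given $\mathcal G$, they are an ordered sample of size $r$ from $\varphi$. Given $\mathcal G$ and the $S_j$, the covariates of the failures are independent with laws $\mu_{S_j}$.

The quantile functions of $\varphi$ and $\hat\varphi$ are Lipschitz and differ by $O(\Delta)$. A uniform order statistic from a sample of size $r$ has variance at most $1/\{4(r+2)\}$. Therefore

$$E\sum_{j\le r}(S_j-U_j)^2\lesssim1+m\Delta^2. \tag{8}$$

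**Part (i).** Suppose that two laws for one record, or for one covariate, satisfy $|dP'/dP-1|\le\varepsilon$. Write $P(W)$ for the probability that the covariate lies in $W$. Then

$$\mathrm{KL}(P'_W,P_W)\le\chi^2(P'_W,P_W)\le2\varepsilon^2P(W). \tag{9}$$

Indeed, $W$ contributes at most $\varepsilon^2P(W)$ to $\chi^2$. The two probabilities of the blank differ by at most $\varepsilon\min\{P(W),1-P(W)\}$, so the blank contributes at most the same amount.

Revealing $\mathcal G$ can only increase the relative entropy. By convexity in the mixture over the $S_j$, and by (6), (8) and (9),

$$\mathrm{KL}(P^*_W,R^m_W)\le E\sum_j\mathrm{KL}\big((\mu_{S_j})_W,(\mu_{U_j})_W\big)\lesssim P_X(W)(1+m\Delta^2).$$

For any three laws with $P\ll R\ll Q$, the variational formula for relative entropy gives

$$\mathrm{KL}(P,Q)=\mathrm{KL}(P,R)+E_P\log\frac{dR}{dQ}\le2\,\mathrm{KL}(P,R)+\log\{1+\chi^2(R,Q)\}.$$

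Apply this to $P_W^*$, $R_W^m$ and $(Q_H^m)_W$. The last term is at most $m\chi^2(R_W,(Q_H)_W)$, which is $O(mP_X(W)\Delta^2)$ by (7) and (9). This proves (i).

**Part (ii).** Start from a sample with law $Q_H^m$ and change it in two stages.

First turn it into a sample with law $R^m$, using a maximal coupling for each record. By (7), a given record is changed, with its old or new covariate in $W$, with probability $O(\Delta P_X(W))$.

Next draw an ordered sample $S_1<\dots<S_r$ from $\varphi$, independently of everything else given $r$. Replace the covariate of the $j$th failure by means of a maximal coupling of $\mu_{U_j}$ and $\mu_{S_j}$. The result has law $P^*$. Given $\mathcal G$ and the $S_j$, these changes are independent. By (6), the $j$th covariate is changed, with its old or new value in $W$, with probability $O(|S_j-U_j|P_X(W))$.

Every index counted by $n(W)$ is counted in this way in at least one of the two stages. A sum $\xi$ of independent indicators with mean at most $z$ satisfies $Ee^\xi\le e^{2z}$. By Jensen's inequality, the maximum of $\nu$ such sums has mean at most $2z+\log\nu$. Apply this to the first stage, and conditionally to the second. By (8) we have $E\sum_j|S_j-U_j|\lesssim\sqrt m+m\Delta$, and (ii) follows. ∎

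### 4.2 Errors of the pilot estimates

We use the following inequality of Wichura (1969). For independent centred variables in a two-dimensional array, the largest partial sum over lower left rectangles has $L^2$ norm at most four times that of the total sum.

**Lemma 4.1** *Let $(\xi_i,\mathbf t_i)\in\mathbb R\times\mathbb R^2$, $i\le n$, be random, with $E\xi_i^2\le\sigma^2$. Suppose that the indices can be split into $q$ classes, each consisting of independent pairs. Then*

$$\sup_{\mathbf t}\Big|\frac1n\sum_i\big\{\xi_iI(\mathbf t_i\le\mathbf t)-E\,\xi_iI(\mathbf t_i\le\mathbf t)\big\}\Big|$$

*has $L^2$ norm at most $8\sigma\sqrt{q/n}$.*

*Proof.* In a class of size $n'$, symmetrize by random signs, condition on the pairs and apply Wichura's inequality. The supremum of the sum over the class then has $L^2$ norm at most $8\sigma\sqrt{n'}$. Add over the classes and use the Cauchy-Schwarz inequality. ∎

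Suppose that each term depends on at most $z$ independent subjects, and that each subject enters at most $z$ terms. Greedy colouring then provides $q\le z^2$ classes. We shall use the lemma in this form, conditionally on the covariates.

Write $\lambda_j=\lambda(X_j)$ and $y_j(t)=y(t,X_j)$. The accuracy of a scheme is measured by

$$\alpha_{ik}=\sup_t\big|L_{ik}\{(\lambda-\lambda_i)y(t)\}\big|,\qquad\gamma_{ik}=\sup_t|L_{ik}y(t)-y_i(t)|.$$

Both are $O(1)$. Put $\theta=(1-\kappa y_0/2)^{1/2}$ and

$$D(s,u)=-\frac1n\sum_i\sum_{j\ne l}a_{ij}a_{il}\lambda_jy_j(s)y_l(u).$$

The function $D$ is bounded and Lipschitz in each argument. Let

$$\eta_1=\frac1n\sum_i\alpha_{i1}\gamma_{i1},\qquad\eta_2=\sum_{k,k'=1}^K\theta^{k+k'}\,\frac1n\sum_i\alpha_{ik}\gamma_{i,-k'},$$

computed from the first and the second pilot sample respectively.

**Lemma 4.2** *Condition on the pilot covariates, and suppose that*

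$$D\ge y_0^2/(2M),\qquad L_{ik}y(t)\ge y_0/2\quad\text{for all }i,k,t. \tag{10}$$

*Put $\bar w(t)=n^{-1}\sum_i\lambda_iy_i(t)$, the sum being over the second pilot sample. Then*

$$E\|H-A\|^2+E\|\tilde w-\bar w\|^2\lesssim n^{-1}+\eta_1^2+\eta_2^2 .$$

*Proof.* **The estimating equation.** For a clock $B$ we have

$$EN_j(t)=\lambda_j\int_0^ty_j(s)\,ds,\qquad EB(T_j\wedge t)=\int_{[0,t]}y_j\,dB .$$

Since $j\neq l$ in (3), it follows that

$$E\Psi_n(B)(t)=\int_0^t\!\!\int D(s,u)\,dB(u)\,ds-\int_{[0,t]}\int_0^1D(u,s)\,du\,dB(s). \tag{11}$$

Every clock is a mixture of the clocks $I(\cdot\ge u)$, and $\Psi_n$ is linear in $B$. For these clocks the two products in (3) become

$$\delta_jI(T_j\le t,\,T_l\ge u)\qquad\text{and}\qquad\delta_lI(T_j\ge u)I(t\ge u).$$

Lemma 4.1 therefore shows that $\zeta=\sup_B\|\Psi_n(B)-E\Psi_n(B)\|$ satisfies $E\zeta^2\lesssim1/n$.

Write $a_i\cdot u=\sum_ja_{ij}u_j$. The contribution of subject $i$ to $nD(s,u)$ is

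$$\sum_ja_{ij}^2\lambda_jy_j(s)y_j(u)-\lambda_i\{a_i\cdot y(s)\}\{a_i\cdot y(u)\}+L_{i1}\{(\lambda-\lambda_i)y(s)\}\,\{a_i\cdot y(u)\}. \tag{12}$$

The first two terms are symmetric in $(s,u)$. The third is at most $\alpha_{i1}\gamma_{i1}$ in absolute value. Hence $D$ is within $\eta_1$ of its symmetrization $D^\circ(s,u)=\{D(s,u)+D(u,s)\}/2$.

Let $\Psi^\circ$ be the right side of (11) with $D^\circ$ in place of $D$. Then $\Psi^\circ(A)=0$, and

$$\sup_B\|\Psi_n(B)-\Psi^\circ(B)\|\le\zeta+2\eta_1 .$$

The step clock that agrees with $A$ on $\mathcal T$ is a competitor for $H$. Its criterion equals $\max_{t\in\mathcal T}|\Psi_n(A)(t)|$, which is at most $\zeta+2\eta_1$. Thus $F=\Psi^\circ(H)$ satisfies $\|F\|\le2\zeta+4\eta_1$.

**Stability.** Put $\Gamma=H-A$, and define

$$\bar D(s)=\int_0^1D^\circ(s,u)\,du,\qquad v(s)=\frac1{\bar D(s)}\int D^\circ(s,u)\,d\Gamma(u).$$

Since $F=\Psi^\circ(H)-\Psi^\circ(A)$, formula (11) gives

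$$d\Gamma=v(s)\,ds-dF/\bar D. \tag{13}$$

By partial integration, the integral of a bounded Lipschitz function against $dF$ over any interval $[0,t]$ is $O(\|F\|)$. Substituting (13) into the definition of $v$ therefore yields

$$v(s)=\int_0^1\frac{D^\circ(s,u)}{\bar D(s)}\,v(u)\,du+O(\|F\|).$$

By (10), the kernel is a probability density in $u$ that is bounded below by a constant $c>0$. Hence the oscillation of $v$ satisfies

$$\operatorname{osc}v\le(1-c)\operatorname{osc}v+O(\|F\|).$$

The measure $d\Gamma$ has total mass zero, so (13) also gives $\int v=O(\|F\|)$. These two facts imply $\|v\|\lesssim\|F\|$. Another use of (13) gives $\|\Gamma\|\lesssim\|F\|$. We conclude that $E\|H-A\|^2\lesssim n^{-1}+\eta_1^2$.

**Bias of $\tilde w$.** Now condition on $H$ as well, and put $\varepsilon=\|H-A\|$. Let

$$e_j=\int_0^1y_j(s)\,ds,\qquad f_j=\int y_j\,dH .$$

Then $E\delta_j=\lambda_je_j$ and $EH(T_j)=f_j\in[y_0,1]$. Also $|e_j-f_j|\le\varepsilon$.

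By (10) and the choice $\kappa=y_0/(2b^2)$,

$$E\{1-\kappa L_{ik}H(T)\}^2\le1-\kappa y_0+\kappa^2b^2=\theta^2. \tag{14}$$

For the covariate order scheme, where $\kappa=1$, the same bound $\theta^2$ follows from $\{1-H(T)\}^2\le1-H(T)$. In both cases $|1-\kappa L_{ik}f|\le\theta$.

The sets $J_{ik}$ are disjoint, so

$$\bar\lambda_i:=E\hat\lambda_i=\sum_{k=1}^K\kappa L_{ik}(\lambda e)\prod_{l<k}(1-\kappa L_{il}f).$$

Here $L_{ik}(\lambda e)=\lambda_iL_{ik}f+O(\alpha_{ik}+\varepsilon)$. Moreover, the sum telescopes:

$$\sum_{k=1}^K\kappa L_{ik}f\prod_{l<k}(1-\kappa L_{il}f)=1-\prod_{l\le K}(1-\kappa L_{il}f)=1+O(\theta^K).$$

Hence

$$|\bar\lambda_i-\lambda_i|\lesssim\theta^K+\varepsilon+\sum_k\theta^k\alpha_{ik}.$$

Similarly, $L_{i,-k}y(t)=\{y_i(t)/f_i\}L_{i,-k}f+O(\gamma_{i,-k})$. So $\bar\rho_i(t):=E\hat\rho_i(t)$ satisfies

$$|\bar\rho_i(t)-y_i(t)/f_i|\lesssim\theta^K+\sum_k\theta^k\gamma_{i,-k}.$$

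The variables $\hat\lambda_i$, $\hat\rho_i(t)$ and $(T_i,\delta_i)$ are independent. The mean of the $i$th term of (4), minus $\lambda_iy_i(t)$, is therefore exactly

$$(\bar\lambda_i-\lambda_i)\{y_i(t)-\bar\rho_i(t)f_i\}+\bar\rho_i(t)\lambda_i(e_i-f_i).$$

Since $\theta^K\lesssim1/n$, we obtain $\|E\tilde w-\bar w\|\lesssim n^{-1}+\varepsilon+\eta_2$.

**Fluctuation of $\tilde w$.** Expand (4) according to the index $k$ of the term taken from $\hat\lambda_i$ and the index $k'$ of the term taken from $\hat\rho_i$. An index is set to zero if the factor is absent.

For fixed $(k,k')$, the $i$th summand is a sum of at most $b$ expressions of the form $\xi Y_j(t)$. By (14) and independence, $E\xi^2\lesssim\theta^{2(k+k')}$. The summand involves at most $1+b(k+k')$ subjects, and each subject enters at most that many summands.

Lemma 4.1 now bounds the $L^2$ norm of $\|\tilde w-E\tilde w\|$ by a constant times

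$$n^{-1/2}\sum_{k,k'}(1+k+k')\,\theta^{k+k'}\lesssim n^{-1/2}.$$

Combining this with the bias bound and averaging over $H$ proves the lemma. ∎

It remains to pass from $\bar w$ to $w$. The function $\bar w(t)$ is the conditional mean of $n^{-1}\sum_i\lambda_iY_i(t)$ given the covariates. Lemma 4.1, applied unconditionally, and Jensen's inequality give $E\|\bar w-w\|^2\lesssim1/n$. Truncation can only move $\tilde w$ closer to $w$.

Consequently, if (10) holds outside an event of probability $O(1/n)$ determined by the covariates, then

$$E\Delta^2\lesssim n^{-1}+E(\eta_1^2+\eta_2^2), \tag{15}$$

where $\eta_1$ and $\eta_2$ are taken to be zero on that event.

### 4.3 Proofs of Theorems 2.2 and 2.3

**Theorem 2.2.** For the covariate order scheme, (10) always holds, because $D\ge2y_0^2/M$ and $L_{ik}y(t)=y_{i+k}(t)\ge y_0$. Furthermore,

$$\alpha_{ik}\le|\lambda_{i+k}-\lambda_i|,\qquad\gamma_{ik}\le|\lambda_{i+k}-\lambda_i|+\|G(\cdot|X_{i+k})-G(\cdot|X_i)\|.$$

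Write each difference as a sum of $|k|$ adjacent differences. Allowing for the step from subject $n$ back to subject 1, we get

$$\sum_i\alpha_{ik}^2\lesssim k^2(V_\lambda+1),\qquad\sum_i\gamma_{ik}^2\lesssim k^2(V_\lambda+V_G+1).$$

By the Cauchy-Schwarz inequality,

$$\eta_1^2+\eta_2^2\lesssim(V_\lambda+1)(V_\lambda+V_G+1)/n^2 .$$

Since $V_\lambda+V_G\lesssim n$, this is $O(\Omega_n/n)$. The theorem follows from (15) and Theorem 2.1. ∎

**Theorem 2.3(a).** A Hilbert curve is a map of $[0,1]$ onto $[0,1]^d$ that is Hölder continuous of order $1/d$. Order the points of the cube by their smallest preimages. For ordered points with preimages $t_1\le\dots\le t_n$,

$$\sum_i|x_{i+1}-x_i|^{2\beta}\lesssim\sum_i(t_{i+1}-t_i)^{2\beta/d}\lesssim1+n^{1-2\beta/d}.$$

This bounds both $V_\lambda$ and $V_G$, and Theorem 2.2 applies.

**Theorem 2.3(b).** Choose interior points of the unit cube at which interpolation by polynomials of degree at most $\lceil\beta\rceil-1$ is uniquely solvable. By continuity, there are small disjoint boxes around these points with the following property. For any choice of one point from each box, interpolation is uniquely solvable, and the Lagrange polynomials are uniformly bounded on the cube.

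Divide $[0,1]^d$ into equal cells of side $h\asymp(n^{-1}\log^3n)^{1/d}$, and put a scaled copy of the boxes in each cell. By Chernoff's inequality, outside an event of probability $O(1/n)$, the numbers of subjects in all cells and boxes are within a factor two of their expectations. These expectations are of order $\log^3n$. For large $n$, each box then contains at least $2K+2$ subjects. If some box contains fewer, use any fixed $H$ and $\hat w$.

Number the subjects within each cell, and list the subjects within each box. Let subject $i$ have number $r_i$. From the list of each box in its cell, with $i$ deleted if present, take the entry in position $r_i+k$ modulo the length of that list. These entries form $J_{ik}$. Let $L_{ik}$ be polynomial interpolation from $J_{ik}$, evaluated at $X_i$.

For fixed $i$, the sets $J_{ik}$ are disjoint and do not contain $i$. Now fix $k$ and a subject $j$. The condition $j\in J_{ik}$ confines $r_i$ to at most three residue classes, each modulo the length of $j$'s list or one less. The cell size is at most a constant times this length. So the requirements of Section 2.2 hold with a constant $b$.

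The functions $y(t,\cdot)$ and $(\lambda-\lambda_i)y(t,\cdot)$ have bounded Hölder norms of order $\beta$, and the second vanishes at $X_i$. Taylor's formula gives $\alpha_{ik}+\gamma_{ik}\lesssim h^\beta$. Together with (12), this proves (10) for large $n$. It also gives $\eta_1+\eta_2\lesssim h^{2\beta}$, and (15) completes the proof. ∎

### 4.4 Proof of Theorem 2.4

In both parts $\tau=1$. We construct a model $P_0$ with constant $\lambda$, and models $P_\sigma$ with $A(t)=t$ indexed by a random $\sigma$. For every event $\mathcal E$ and every reduction,

$$P_0(\text{output}\in\mathcal E)+E_\sigma P_\sigma(\text{output}\notin\mathcal E)\ge1-\mathrm{TV}(P_0^N,E_\sigma P_\sigma^N). \tag{16}$$

**Part (a).** Put $a=\{v_1/(4n)\}^{1/2}$ and $a'=\{v_2/(4n)\}^{1/2}$. Divide $[0,1]$ into $k\ge3N^2$ equal intervals. In each interval let $\sigma(x)$ equal $+1$ on one half and $-1$ on the other, the half being chosen by an independent fair coin. Under $P_\sigma$ let

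$$\lambda(x)=1+a\sigma(x),\qquad G(t|x)=\exp\{-(1+a'\sigma(x))t\},\quad t\le1 .$$

Then (1) holds, $V_\lambda\le v_1$ and $V_G\le v_2$.

Put $g(t)=\tanh\{(a+a')t\}$ and $\bar g=\int_0^1g$. When the sign is averaged out, $(T,\delta)$ has failure hazard $1-ag(t)$ and censoring hazard $1-a'g(t)$ on $[0,1)$. Let $P_0$ have these hazards for every $x$. It satisfies (1), with

$$\lambda\equiv\lambda_0=1-a\bar g,\qquad A(t)=\lambda_0^{-1}\int_0^t\{1-ag(s)\}\,ds .$$

If the $N$ covariates fall in different intervals, their signs are independent, and $E_\sigma P_\sigma^N$ and $P_0^N$ agree conditionally on the covariates. So the distance in (16) is at most $N^2/k\le1/3$.

Now consider the statistic

$$\xi=I(\delta=1,T\le1/8)-\lambda_0\min(T,1/8),$$

which satisfies $|\xi|\le1$. In the exponential model $Q_H$ belonging to $P_0$, it has mean zero for every $H$. In the model $Q_H$ belonging to $P_\sigma$, its mean is

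$$a\int_0^{1/8}Q_H(T\ge s)\big[\bar g-\tanh\{as+a'H^{-1}(s)\}\big]\,ds .$$

If $\|H-A\|\le1/8$, then $H^{-1}(s)\le1/4$ on the range of integration. The hyperbolic tangent is then at most $(a+a')/4$, and $Q_H(T\ge s)\ge e^{-1}$. Since $a+a'\le1$, concavity gives $\bar g\ge\tfrac12(a+a')\tanh1\ge0.38(a+a')$. So the mean is at least $a(a+a')/200$.

Let $\mathcal E$ be the event that the average of $\xi$ over the $m$ records exceeds $a(a+a')/400$. By Hoeffding's inequality, $\mathcal E$ has probability at most $\exp\{-c'ma^2(a+a')^2\}$ in the first exponential model. Its complement satisfies the same bound in the second. Moreover,

$$a^2(a+a')^2\ge v_1(v_1+v_2)/(16n^2).$$

By (16), either $P_0$ and $\mathcal E$, or some $P_\sigma$ and the complement of $\mathcal E$, have the stated property.

**Part (b).** Choose $\epsilon\in(0,1/5)$ so small that $(1+4\epsilon)\beta/d<(1-\epsilon)/4$. Put

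$$a=m^{-(1-\epsilon)/4},\qquad q=\lceil m^{(1+4\epsilon)/d}\rceil,\qquad k=q^d .$$

Let $\psi$ be a smooth function supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\psi(x-z)^2=1$. With independent fair signs $\sigma_z$, let $P_\sigma$ have

$$\lambda=1+a\xi,\qquad\xi(x)=\sum_z\sigma_z\psi(qx-z).$$

Since $aq^\beta\to0$, the Hölder bound and (1) hold for large $m$. For every $x$, the variable $\xi(x)$ is bounded, with mean 0 and variance 1.

Let $P_0$ have survival function $e^{-t}\cosh(at)$ for every $x$. This is the equal mixture of the exponential laws with rates $1\pm a$. It satisfies (1) with $\lambda\equiv\lambda_0=1-\log\cosh a$.

Expanding the density $(1+a\xi)^\delta e^{-(1+a\xi)T}$ shows that the likelihood ratio of one record, $P_\sigma$ against $P_0$, is

$$1+a\xi(X)(\delta-T)+a^2\{\xi(X)^2-1\}(T^2/2-\delta T)+O(a^3),$$

uniformly in the record.

Condition on the covariates. Join two subjects if their covariates are within distance $2/q$ in the maximum norm. Different components of this graph involve different signs, so the mixture likelihood ratio factorizes over the components. The factor of an isolated subject is $1+O(a^3)$. The factor of a component of size $j\ge2$ is $1+O(c_1^ja^2)$ for a constant $c_1$, because the linear terms have mean zero.

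By counting spanning trees, the expected number of components of size $j$ is at most

$$\binom Nj j^{j-2}(4^d/k)^{j-1}\le eN(e4^dN/k)^{j-1}.$$

Squared Hellinger distance is subadditive over independent factors, and $N/k\to0$. The squared Hellinger distance between $P_0^N$ and $E_\sigma P_\sigma^N$ is therefore

$$O(Na^6+N^2a^4/k)=O(m^{(5\epsilon-1)/2}+m^{-\epsilon}),$$

which tends to zero. So does the distance in (16).

Since $C\equiv1$, the model $Q_H$ does not depend on $H$. For $P_0$ it gives

$$Q_H(T>1/2)=e^{-\lambda_0/2}=e^{-1/2}\{1+a^2/4+o(a^2)\}.$$

The variables $\int\xi\,dx$ and $\int\xi^2dx-1$ have mean zero and variance $O(1/k)$, and $k^{-1/2}=o(a)$. Hence, for a set of $\sigma$ with probability tending to one, the model belonging to $P_\sigma$ gives

$$Q_H(T>1/2)=\int e^{-(1+a\xi(x))/2}\,dx=e^{-1/2}\{1+a^2/8+o(a^2)\}.$$

Let $\mathcal E$ be the event that the fraction of records with $T>1/2$ is below $e^{-1/2}(1+3a^2/16)$. By Hoeffding's inequality, both error probabilities of this test are at most $\exp(-cma^4)=\exp(-cm^\epsilon)$. The conclusion follows from (16) as before. ∎

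### 4.5 Proofs of the corollaries

For Corollary 3.1, apply (5) conditionally on the pilot samples whenever $\|H-A\|\le\varepsilon$, and use (2). By Markov's inequality, the remaining pilot samples have probability $O(\Omega_n/(n\varepsilon^2))$.

Corollary 3.2(a) follows from (2) and Pinsker's inequality.

For Corollary 3.2(b), choose $\nu\lesssim h^{-d}$ cubes $W_l$ of side $3h$ such that each of the windows lies in one of them. The sum in the statement is then at most $2\max_ln(W_l)$ in absolute value. Apply Theorem 2.1(ii) with $p_0\lesssim h^d$, and use $1+\sqrt m\,E\Delta\lesssim\sqrt\Lambda$. ∎

## 5 Conclusions

Under (1) and the stated variation or smoothness conditions, Cox data can be transformed into a sample whose joint law has bounded relative entropy with respect to an exact exponential regression sample. This gives a justification, for arbitrary methods, of the strategy proposed by Kvaløy and Lindqvist. Two changes to the usual practice are involved: a pilot part of the data is set aside, and the failure times are drawn again in their observed order. The Hölder threshold $d/4$ and the dependence on the quadratic variations are sharp in the sense of Theorem 2.4.

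The relative entropy of the whole sample is shown to be bounded, not to vanish. We therefore make no claim about exact levels for statistics on the $m^{-1/2}$ scale, such as the global Anderson-Darling test, where an unknown baseline can cost information (Efron, 1977). The boundary case $\beta=d/4$ with $d>4$ remains open, as does the case of unbounded follow-up. The constants have not been optimized, and the finite-sample performance has not been studied.

## References

1. Baltazar-Aban, I. and Peña, E. A. (1995). Properties of hazard-based residuals and implications in model diagnostics, *Journal of the American Statistical Association* **90**: 185–197.

2. Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics, *Annals of Mathematical Statistics* **36**: 203–214.

3. Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates, *Annals of Statistics* **1**: 1071–1095.

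4. Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Annals of Statistics* **23**: 11–29.

5. Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design, *Journal of Multivariate Analysis* **100**: 126–136.

6. Chen, K., Guo, S., Sun, L. and Wang, J.-L. (2010). Global partial likelihood for nonparametric proportional hazards models, *Journal of the American Statistical Association* **105**: 750–760.

7. Cox, D. R. (1972). Regression models and life-tables, *Journal of the Royal Statistical Society, Series B* **34**: 187–220.

8. Cox, D. R. and Snell, E. J. (1968). A general definition of residuals, *Journal of the Royal Statistical Society, Series B* **30**: 248–275.

9. Crowley, J. and Storer, B. E. (1983). Comment on "A reanalysis of the Stanford heart transplant data", *Journal of the American Statistical Association* **78**: 277–281.

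10. Efron, B. (1977). The efficiency of Cox's likelihood function for censored data, *Journal of the American Statistical Association* **72**: 557–565.

11. Fan, J., Gijbels, I. and King, M. (1997). Local likelihood and local partial likelihood in hazard regression, *Annals of Statistics* **25**: 1661–1690.

12. Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models, *Probability Theory and Related Fields* **111**: 167–214.

13. Horowitz, J. L. and Lee, S. (2004). Semiparametric estimation of a panel data proportional hazards model with fixed effects, *Journal of Econometrics* **119**: 155–198.

14. Kvaløy, J. T. (2002). Covariate order tests for covariate effect, *Lifetime Data Analysis* **8**: 35–51.

15. Kvaløy, J. T. and Lindqvist, B. H. (2003). Estimation and inference in nonparametric Cox-models: Time transformation methods, *Computational Statistics* **18**: 205–221.

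16. Kvaløy, J. T. and Lindqvist, B. H. (2004). The covariate order method for nonparametric exponential regression and some applications in other lifetime models, in *Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life*, Birkhäuser, Boston.

17. Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

18. Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise, *Annals of Statistics* **24**: 2399–2430.

19. Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters, *Annals of Mathematical Statistics* **40**: 681–687.
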